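# The Cost of Restoring Consistency in Learning from Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Delgrande's model of learning from examples, a system conjectures equations among partly known predicates, and tests unknown facts when the conjectures conflict. His theorem repairs one derivation at a time, at a cost linear in its length. This paper gives stronger repair theorems for equations built with complement, intersection and union, where each conjecture mentions at most $k$ predicates. Cost is the number of tests, and both $k\ge3$ and the evidence threshold are fixed.

First, any $m$ given conflicts that draw on $n$ premisses can be removed with $O(n(1+\log m))$ tests, however long the derivations are. This is optimal up to a constant factor for $4\le m\le2^n$. Second, all conflicts among such equations over $p$ predicates can be removed, for full classical consequence, with $O(p^{k+1}\log\log p/\log p)$ tests, however many individuals are known. Every procedure, even a randomised one, needs $\Omega(p^{k+1}/\log p)$ tests in the worst case. Third, if the conjectures must also be jointly consistent with every known fact, the worst-case cost is $\Theta(p^{k+1})$.

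## 1. Introduction

A system that learns from examples seldom knows everything about the examples it has. It may hold several conjectures, each supported by some instances and contradicted by none, which together imply something known to be false. One of the conjectures must then be wrong, but the known facts do not say which. The system can find out by asking further questions about individuals it has already met. This paper asks how many questions it needs.

The setting is that of [Delgrande 87a]. The main theorem there concerns a conclusion derived from conjectured premisses in an algebra, HLA, which is weaker than Boolean algebra. Suitable tests will refute a premiss, or allow the conclusion to be conjectured, or allow some sentence implying it to be conjectured. The cost is linear in the length of the derivation, and consistency is restored by applying the theorem repeatedly. The figure $p(p-1)$ is given for hypothesising relations among $p$ predicates, but no total cost is derived for compound sentences.

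I strengthen this theorem by repairing many derivations together. For fixed $k\ge3$, a fixed evidence threshold, and conjectures mentioning at most $k$ predicates each, the worst-case numbers of tests are as follows.

| Task | Deterministic upper bound | Randomised lower bound |
|---|---|---|
| Remove $m\ge4$ given conflicts on $n$ premisses | $O(n\min(n,\log m))$ | $\Omega(n\min(n,\log m))$ |
| Leave no conflict among equations of this size | $O(p^{k+1}\log\log p/\log p)$ | $\Omega(p^{k+1}/\log p)$ |
| Make the conjectures jointly consistent with all known facts | $O(p^{k+1})$ | $\Omega(p^{k+1})$ |

The second line is the main result. It determines the exponents of both $p$ and $\log p$, and leaves a factor of $\log\log p$ open.

The rest of this section gives the assumptions and related work. The second section develops the repair procedures, and the third proves lower bounds. The fourth treats consistency with all the facts and with sentences that the system is told. The fifth compares the results with earlier procedures.

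### 1.1. The Approach

I assume that:

1. there are $p\ge2$ one-place predicates and finitely many known individuals;
2. some truth values of the predicates on these individuals are known, and these values are correct;
3. a *test* reveals the value of one predicate on one known individual;
4. a conjecture needs $f\ge1$ confirming instances, and at least $f$ individuals are known;
5. only tests are charged for, and computation is free.

Relations of a common higher arity are covered by treating tuples as individuals. The operations considered are those of HLA, namely complement, intersection and union. Delgrande's language also has converse, composition and image. These have no postulates in HLA and are not treated here.

A task is said to *need* $T$ tests if every randomised procedure that accomplishes it with probability at least $1/2$ on every input makes, on some input, at least $T$ tests in expectation. Logarithms are to base 2 unless written $\ln$. Constants in asymptotic notation may depend on $k$ and $f$.

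### 1.2. Related Work

The closest work is [Delgrande 87a], with its application to integrity constraints in [Delgrande 87b]. I know of no later bounds on the number of tests in this model.

Attribute exploration admits partly described individuals [Baader et al 07], [Borchmann and Ganter 15], but relies on an expert who rules on general statements. Constraint acquisition [Bessiere et al 13] asks whether assignments invented by the learner are acceptable. Learning from masked examples is studied in [Michael 10], and is combined with proof search in [Ge and Juba 26]. There the learner does not choose which values are revealed. The combinatorial form of consistency in Lemma 2 below is the minimal network property of [Montanari 74].

Three techniques are borrowed. The accounting in Theorem 1 follows the analysis of greedy covering [Lovász 75]. The potential in Lemma 3 adapts an idea from the container algorithm of [Campos and Samotij 24], which measures progress by the probability that a random enlargement of the current set contains no edge of a hypergraph. The lower bounds use parity equations on expanders [Tseitin 68], [Urquhart 87]. A linear randomised lower bound for finding a violated parity equation appears in [Göös et al 18]. Lemma 4 is a variant of it, proved here in the form required.

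## 2. Repairing Conjectures

### 2.1. Initial Considerations

An *assignment* gives each predicate the value 0 or 1. Partial assignments are regarded as sets of predicate–value pairs. Each individual $a$ has a true assignment $\tau_a$, its *type*. The known part $\rho_a\subseteq\tau_a$ is its *record*.

Terms are formed from predicates by $\neg$, $\cap$ and $\cup$. To evaluate a term on a record, give unknown predicates the value $\frac12$ and read the operations as $1-x$, minimum and maximum. The individuals on which a term has value 1 form Delgrande's known extension, and those with value 0 form his known antiextension. By induction on terms, a value of 0 or 1 persists when a record is extended.

**Definition:** The *width* of an equation $\alpha=\beta$ is the number of distinct predicates in it. The equation is *refuted* if some record gives one side the value 1 and the other 0. It is *hypothesised* if it is not refuted and at least $f$ records give both sides the value 1.

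These are the naive criteria of [Delgrande 87a]. Containment and disjointness are expressed by equations, as they are there. An equation that has once been hypothesised remains so until it is refuted.

An equation *follows* from a set $\Gamma$ of equations if every assignment satisfying $\Gamma$ satisfies it. This is classical consequence.

**Definition:** A *conflict* is a finite set of hypothesised equations, its *premisses*, together with a refuted equation that follows from them. The records are *$k$-consistent* if there is no conflict all of whose equations have width at most $k$.

For example, let $f=1$. Suppose that $Metal$, $Conducts$ and $Shiny$ are known to hold of copper, and that mica is known only to be shiny and not a metal. Then $Metal=Conducts$ and $Conducts=Shiny$ are hypothesised, while $Metal=Shiny$ is refuted. Testing $Conducts$ on mica refutes one of the premisses, whatever the answer. No test on copper would help, so tests must be allowed on counterexamples as well as on confirming instances.

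There are three questions to consider:

1. How many tests suffice to remove a given list of conflicts?
2. How many suffice to remove all conflicts, including those that the tests themselves create?
3. Could a different procedure do substantially better?

### 2.2. Equations and Patterns

From now on I assume that $f$ individuals, the *reference individuals*, have complete records. This can be arranged with at most $fp$ tests. In the lower bounds they are supplied free.

The postulates of HLA are those of Kleene algebras. Every Kleene algebra embeds in a power of the three-element algebra $\{0,\frac12,1\}$ [Kalman 58]. Hence an equation is derivable from $\Gamma$ in HLA just when it is satisfied by every three-valued assignment that satisfies $\Gamma$. In particular, whatever is derivable from $\Gamma$ in HLA follows from $\Gamma$.

**Definition:** For an equation $\varphi$ of the form $\alpha=\beta$, let $\varphi^*$ be
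$$(\alpha\cap\beta)\cup(\neg\alpha\cap\neg\beta)=(\alpha\cup\neg\alpha)\cup(\beta\cup\neg\beta).$$
For a nonempty partial assignment $\pi$, let $\kappa$ be the intersection of its literals, and let $\varepsilon_\pi$ be the equation $\neg\kappa=\kappa\cup\neg\kappa$.

**Lemma 1:**

1. Each of $\varphi$ and $\varphi^*$ is derivable from the other in HLA. If $\varphi$ is not refuted, then $\varphi^*$ is hypothesised.
2. An assignment satisfies $\varepsilon_\pi$ iff it does not contain $\pi$. The equation $\varepsilon_\pi$ is refuted if some record contains $\pi$, and is hypothesised otherwise.
3. Fix a predicate $Q$. The $p-1$ equations $P\cup\neg P=Q\cup\neg Q$, for $P\ne Q$, are always hypothesised. If $\varphi$ follows from $\Gamma$, it is derivable in HLA from $\Gamma$ and these equations.

**Proof:** (1) The two sides of $\varphi^*$ take the following values:

- $(1,1)$ if $\alpha$ and $\beta$ are both 0 or both 1;
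- $(\frac12,\frac12)$ if both are $\frac12$;
- $(\frac12,1)$ if just one is $\frac12$;
- $(0,1)$ if one is 0 and the other 1.

So $\varphi$ and $\varphi^*$ have the same three-valued solutions and the same refuting records. If there is no refuting record, every reference individual gives $(1,1)$.

(2) The sides take the values $(0,1)$, $(\frac12,\frac12)$ or $(1,1)$ according as $\kappa$ is $1$, $\frac12$ or $0$. Also $\kappa=1$ just when $\pi$ is contained in the record or assignment. If no record contains $\pi$, every reference individual gives $\kappa=0$.

(3) Neither side is ever 0, and both sides are 1 on complete records. A three-valued solution of these equations is either two-valued or constantly $\frac12$. In the first case, if it satisfies $\Gamma$ then it satisfies $\varphi$. In the second case every term has value $\frac12$, so it satisfies every equation. ∎

By part 3, for $k\ge2$, removing all conflicts of width at most $k$ that are derivable in HLA already yields $k$-consistency. The lower bounds below therefore apply to Delgrande's own notion of derivation.

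**Definition:** A *pattern* is a nonempty partial assignment to at most $k$ predicates. Let $N\le(2p)^k$ be the number of patterns, and let $\mathrm{Pat}(x)$ be the set of patterns contained in $x$. A pattern is *shown* if some record contains it, and $S$ denotes the current set of shown patterns. An assignment $x$ is *admissible* if $\mathrm{Pat}(x)\subseteq S$.

**Lemma 2:** An assignment is admissible iff it satisfies every hypothesised equation of width at most $k$. The records are $k$-consistent iff every shown pattern is contained in an admissible assignment.

**Proof:** Suppose that an admissible $x$ falsifies an equation of width at most $k$. The restriction of $x$ to the predicates of the equation is shown, so the equation is refuted. Conversely, an assignment containing an unshown pattern $\sigma$ falsifies the hypothesised equation $\varepsilon_\sigma$. This proves the first statement.

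If a shown pattern $\pi$ lies in no admissible assignment, then the refuted equation $\varepsilon_\pi$ follows from the equations $\varepsilon_\sigma$ with $\sigma\notin S$. This is a conflict.

For the converse, let a record refute an equation $\varphi$ of width at most $k$. Its restriction $\pi$ to the predicates of $\varphi$ is nonempty, and so is a shown pattern. An admissible assignment containing $\pi$ falsifies $\varphi$ and satisfies all hypothesised equations of width at most $k$. Hence $\varphi$ does not follow from them. ∎

### 2.3. Removing a Given List of Conflicts

A conflict is *removed* when one of its premisses is refuted. Conflicts may share premisses, and this can be exploited by choosing the order of the tests.

**Theorem 1:** Let $m\ge1$ conflicts have $n$ distinct premisses in all, each of width at most $k$. Their conclusions may have any width. A deterministic procedure removes all of them with at most $kn\min(n,\,1+\ln m)$ tests.

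**Proof:** Let conflict $i$ have premisses $\Gamma_i$, and let the record of $a_i$ refute its conclusion. The type of $a_i$ falsifies the conclusion, and therefore falsifies some member of $\Gamma_i$. To *check* a premiss on $a_i$ is to test its predicates on $a_i$. This takes at most $k$ tests, and refutes the premiss if the type of $a_i$ falsifies it.

Proceed in rounds. Suppose that $m'\ge1$ conflicts remain, and let $d(\gamma)$ be the number of them having $\gamma$ as a premiss. Then
$$\sum_{i\text{ remaining}}\ \sum_{\gamma\in\Gamma_i}\frac1{d(\gamma)}\le n .$$
Choose $i$ for which the inner sum is at most $n/m'$. Check the members of $\Gamma_i$ on $a_i$, in nondecreasing order of $d$, until one fails.

Suppose that it is the $j$-th, and call it $\gamma$. Each of the first $j$ premisses contributes at least $1/d(\gamma)$ to the inner sum, so $d(\gamma)\ge jm'/n$. The round has used $j$ checks, and it leaves at most $m'(1-j/n)\le m'e^{-j/n}$ conflicts.

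At least one conflict remains before the last round. The earlier rounds therefore use at most $n\ln m$ checks in all, and the last uses at most $n$. Also, each round refutes a new premiss, so there are at most $n$ rounds and $n^2$ checks. ∎

The procedure runs in polynomial time, and it uses only the lists of premisses and the counterexamples. The derivations play no part.

### 2.4. Removing All Conflicts

Theorem 1 does not by itself give consistency. A refuted equation may follow from many different sets of premisses, and each test may refute further equations. The main theorem deals with all of these together.

**Theorem 2:** Fix $k\ge2$ and $f$. A deterministic procedure makes the records $k$-consistent with
$$O\!\left(\frac{p^{k+1}\log\log p}{\log p}\right)$$
tests, whatever the number of known individuals.

When it stops, the following holds simultaneously for all equations $\varphi_1,\dots,\varphi_n,\varphi$ of width at most $k$. If each $\varphi_i$ has at some time been hypothesised, and $\varphi$ follows from $\varphi_1,\dots,\varphi_n$, then either

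1. some $\varphi_i$ is refuted, or
2. $\varphi$ is not refuted, and the equation $\varphi^*$, which is equivalent to $\varphi$ in HLA, is hypothesised.

In the second case $\varphi$ itself is hypothesised if it has $f$ confirming instances. No procedure can guarantee these. For example, if everything is both $P$ and $Q$, then nothing confirms $\neg P=\neg Q$.

The proof rests on the next lemma. Say that a set $T$ of patterns *settles* an individual if its record extends to an assignment $x$ with $\mathrm{Pat}(x)\subseteq T$. The individual is *settled* if $S$ settles it.

**Lemma 3:** Let $R$ be a set of $r\ge1$ known individuals, and put $L=\log(rp)$. A deterministic procedure that tests only members of $R$ leaves all of them settled, using at most
$$N\left(\frac{p\,(4\log(2L)+15)}{\log p}+k\sqrt p\,\log p\right)$$
tests.

The idea is to precede each expensive completion of a record by a few well-chosen tests. If these find nothing new, the completion will either show many new patterns or substantially reduce a potential that measures the work remaining.

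**Proof:** Put
$$u=\frac NL,\qquad \lambda=\frac N{L^2},\qquad q=\frac1{4L^2},\qquad t=\left\lfloor\frac{\log p}{4\log(2L)}\right\rfloor .$$
Then $L\ge\log p\ge1$, $\ q^{-t}\le\sqrt p$, and $4t\le\log p$.

Let $U(T)$ be the number of members of $R$ that $T$ does not settle, given the current records. Let $W$ be a random set containing each pattern independently with probability $q$, and define
$$\Phi(T)=\mathbb E\left[\left(1+\frac{U(T\cup W)}u\right)^{\lambda}\right].$$
Both $U$ and $\Phi$ are nonincreasing in $T$. The set $W$ serves only to define $\Phi$; the procedure makes no random choices. Since $1+r/u\le1+rL\le(rp)^2$, at all times
$$0\le\ln\Phi(S)\le 2N/L. \tag{1}$$

For an assignment $x$, write $\Delta(x)=\mathrm{Pat}(x)\setminus S$.

*Claim.* If $U(S)>u$, there are an unsettled $a\in R$ and a set $B$ of at most $4t\sqrt p$ unshown patterns with the following property. Every assignment $x\supseteq\rho_a$ with $\Delta(x)\cap B=\varnothing$ satisfies
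$$|\Delta(x)|>t\qquad\text{or}\qquad\Phi(S\cup\Delta(x))\le\tfrac45\Phi(S). \tag{2}$$

*Proof of the claim.* Define a second distribution $\mu$ for $W$ by
$$\mu(w)=\Pr[W=w]\,\frac{(1+U(S\cup w)/u)^\lambda}{\Phi(S)},$$
and let $\bar U=\mathbb E_\mu U(S\cup W)$. The function $y\mapsto(1+y/u)^{-\lambda}$ is convex, so
$$\frac1{\Phi(S)}=\mathbb E_\mu\left[(1+U(S\cup W)/u)^{-\lambda}\right]\ge(1+\bar U/u)^{-\lambda}.$$
On the other hand, the outcome $W=\varnothing$ gives
$$\Phi(S)\ge(1-q)^N(1+U(S)/u)^\lambda .$$
Now $(1-q)^{N/\lambda}=(1-q)^{L^2}\ge\frac34$. Taking $\lambda$-th roots gives $u+\bar U\ge\frac34(u+U(S))$, and since $U(S)>u$ this implies $\bar U\ge U(S)/2$.

Only unsettled individuals contribute to $U(S\cup W)$. Hence some unsettled $a\in R$ has
$$\mu(S\cup W\text{ settles }a)\le\tfrac12. \tag{3}$$
Also, conditioning on $A\subseteq W$ shows that, for every set $A$ of patterns,
$$\mu(A\subseteq W)=q^{|A|}\,\frac{\Phi(S\cup A)}{\Phi(S)}\le q^{|A|}. \tag{4}$$

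Call a set *bad* if it is $\Delta(x)$ for some assignment $x\supseteq\rho_a$ for which (2) fails. Bad sets have at most $t$ members, and they are nonempty because $a$ is unsettled. Let $\Delta_1,\dots,\Delta_M$ be a maximal family of pairwise disjoint bad sets, and let $B$ be their union. Every bad set meets $B$, so it suffices to show that $M<4\sqrt p$.

Suppose that $M\ge4\sqrt p$, and put
$$\xi=\frac1M\sum_{i=1}^M q^{-|\Delta_i|}\,\mathbf 1[\Delta_i\subseteq W].$$
By (4) and the failure of (2), $\mathbb E_\mu\xi>\frac45$. By (4) and disjointness,
$$\mathbb E_\mu\xi^2\le1+q^{-t}/M\le\tfrac54 .$$
The Cauchy–Schwarz inequality then gives
$$\mu(\xi>0)\ge\frac{(\mathbb E_\mu\xi)^2}{\mathbb E_\mu\xi^2}>\frac{64}{125}>\frac12 .$$
But if $\xi>0$, some $\Delta_i$ lies in $W$, and then $S\cup W$ settles $a$. This contradicts (3) and proves the claim.

*The procedure.* While $U(S)>u$, carry out the following round.

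1. Find $a$ and $B$ as in the claim. This requires no tests.
2. Test on $a$ every predicate that occurs in a pattern of $B$. If a new pattern is shown, end the round and call it *short*.
3. Otherwise complete the record of $a$, and call the round *long*.

When $U(S)\le u$, complete the records of the unsettled members of $R$. An individual with a complete record is settled. A settled individual that is not tested stays settled, since $S$ only grows. So all members of $R$ are settled at the end.

*The cost.* In analysing a round, let $S$, $\Delta$ and $\Phi$ refer to its start. Every round shows a new pattern. For a long round this is because $a$ was unsettled, so that $\Delta(\tau_a)\neq\varnothing$. There are therefore at most $N$ rounds, and step 2 uses at most $4kt\sqrt p\,N\le Nk\sqrt p\log p$ tests in all.

In a short round, $S$ grows and only one record changes. Thus $U(S\cup w)$ rises by at most 1 for each $w$. The logarithm of the potential rises by at most $\lambda\ln(1+1/u)\le1/L$. The total rise over all short rounds is at most $N/L$.

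In a long round, the set of shown patterns becomes $S\cup\Delta(\tau_a)$. Every superset of this settles $a$, under both its old and its new record, and no other record changes. So the new potential is exactly $\Phi(S\cup\Delta(\tau_a))$, which is at most $\Phi(S)$. Moreover $\Delta(\tau_a)\cap B=\varnothing$, since otherwise step 2 would have shown a new pattern. Hence (2) holds for $x=\tau_a$.

The first case of (2) occurs in at most $N/(t+1)\le4N\log(2L)/\log p$ long rounds. By (1) and the bound on the total rise, the second occurs in at most
$$\frac{3N/L}{\ln(5/4)}\le\frac{14N}L$$
long rounds. At most $N/L$ further records are completed at the end. Each completion takes at most $p$ tests, and $L\ge\log p$, which gives the stated bound. ∎

**Proof of Theorem 2:** Complete the reference individuals. For each shown pattern choose one individual whose record contains it, and let $R$ be the set of those chosen. Then $|R|\le N$, so $L=O(\log p)$. Lemma 3 settles $R$ within the stated number of tests.

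Only members of $R$ are tested in this step. Hence every pattern shown at the end, old or new, lies in the record of a member of $R$, and so in an admissible assignment. By Lemma 2 the records are $k$-consistent.

If no $\varphi_i$ is refuted, then all are still hypothesised, and $k$-consistency implies that $\varphi$ is not refuted. By Lemma 1, $\varphi^*$ is hypothesised. ∎

This answers the first two questions of section 2.1.

## 3. Limits on Any Procedure

To answer the third question, I construct domains in which each individual must have one of many properties, while finding out which one takes many tests.

### 3.1. Hiding a Fact

There is a constant $\eta>0$ such that, for every sufficiently large even $g$, some 3-regular graph $G$ on $g$ vertices has the following property: every set $A$ of at most $g/2$ vertices has at least $\eta|A|$ edges leaving it [Bollobás 88]. Such a graph is connected.

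Fix a vertex $v_0$. Introduce a predicate $Y_e$ for each edge and predicates $X_v,Z_v$ for each vertex, making $7g/2$ in all. At a vertex $v$ with edges $e_1,e_2,e_3$, impose the *parity conditions*
$$X_v=Y_{e_1}\oplus Y_{e_2},\qquad Z_v=X_v\oplus Y_{e_3}\oplus\mathbf 1[v=v_0].$$
Each condition involves three predicates. Summing over the vertices gives $\bigoplus_vZ_v=1$, so every solution makes some $Z_v$ true. A solution is *located at* $s$ if $Z_s$ is the only true one.

I use the following elementary fact. Suppose that a parity is prescribed for the sum of the edge values at each vertex of a graph. The system is solvable iff the prescribed parities sum to zero on each component. When it is solvable, the number of solutions does not depend on the parities. In particular, the same positive number of solutions is located at each vertex of $G$.

Let $D$ be a set of at least $g/3$ vertices. An individual is *hidden in* $D$ if its values for these predicates are chosen by drawing $s$ uniformly from $D$, and then drawing a uniform solution located at $s$. It is *exposed* when $Z_s$ is tested on it.

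**Lemma 4:** Let some individuals be hidden independently, each in a fixed set of at least $g/3$ vertices. Suppose that the initial records and all other truth values are independent of these choices. Then for any procedure,
$$\mathbb E[\text{number of tests}]\ \ge\ \frac{\eta g}{36}\,\mathbb E[\text{number of individuals exposed}].$$

**Proof:** It suffices to prove this for one individual, counting only the tests made on it, and then to sum. Condition on the coins of the procedure and on all other random choices. Let the individual be hidden in $D$, with location $s$.

Answer a test of $X_v$ or $Z_v$ by revealing the three edge values at $v$, one at a time. If $J$ distinct edges are revealed in all, then $J$ is at most three times the number of tests. Exposure requires all three edges at $s$ to be revealed.

Let $G_j$ be $G$ with the first $j$ revealed edges deleted, and suppose that $j\le\eta g/6$. Then $G_j$ has a component with more than $g/2$ vertices. Otherwise, counting the edges of $G$ that leave the components would give $2j\ge\eta g$. Let $A_j$ be the set of vertices outside this component. All edges leaving $A_j$ have been revealed, so
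$$|A_j|\le j/\eta\le g/6 .$$
The sets $A_j$ increase with $j$, and $A_0=\varnothing$.

Apply the fact about parities to the unrevealed edges. It shows that the first $j-1$ answers determine the component of $G_{j-1}$ that contains $s$. It also shows that, given those answers, $s$ is uniform on the part of $D$ in that component.

For $j\le\eta g/6$, let $\mathcal E_j$ be the event that a $j$-th edge is revealed and $s\notin A_{j-1}$. The first $j-1$ answers determine whether $\mathcal E_j$ occurs and, if so, determine $A_j$. Since $|D\setminus A_{j-1}|\ge g/6$,
$$\Pr[\mathcal E_j\text{ and }s\in A_j]\le\frac6g\,\mathbb E\big[\mathbf 1_{\mathcal E_j}\,|A_j\setminus A_{j-1}|\big].$$
Summing over $j$, the probability that $s\in A_j$ for some $j\le\min(J,\eta g/6)$ is at most $6\,\mathbb E[J]/(\eta g)$. By Markov's inequality, $\Pr[J>\eta g/6]$ has the same bound.

Exposure makes $s$ an isolated vertex, and so implies one of these two events. Its probability is thus at most $12\,\mathbb E[J]/(\eta g)$, as required. ∎

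I also need families of sets that are hard to meet. Let $g\ge21$ and $1\le h\le g/7$. Choose $2h$ disjoint blocks of $\lfloor(g-1)/(2h)\rfloor$ vertices, avoiding $v_0$, and let $\mathcal D_h$ consist of all unions of $h$ blocks. This family has at most $4^h$ members, each of size at least $(g-1)/2-h\ge g/3$. A set that meets every member has more than $h$ vertices, since any $h$ vertices miss at least $h$ blocks.

### 3.2. A Given List of Conflicts

**Theorem 3:** For sufficiently large $n$ and all $m\ge4$, removing at most $m$ given conflicts with at most $n$ premisses in all needs $\Omega(n\min(n,\log m))$ tests. This holds even if the premisses have width at most 3 and each conclusion is derivable from its premisses in HLA.

**Proof:** Let $g$ be the largest even number not exceeding $n/13$, and put
$$h=\min(\lfloor(\log m)/2\rfloor,\lfloor g/7\rfloor).$$
Use just the predicates of section 3.1. Give the reference individuals a solution located at $v_0$. For each $D\in\mathcal D_h$, take an individual hidden in $D$, with initial record $\pi_D=\{Z_v=0:v\notin D\}$.

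The conflict for $D$ has the refuted conclusion $\varepsilon_{\pi_D}$. Its premisses are:

1. the $8g$ equations $\varepsilon_\sigma$, where $\sigma$ assigns the three predicates of a parity condition so as to violate it;
2. the equations $\varepsilon_{\{Z_v=1\}}$ for $v\in D$;
3. the equations of part 3 of Lemma 1.

All of these are hypothesised. An assignment satisfying them makes $Z_v$ true for some $v\notin D$. So the conclusion follows, and by Lemma 1 it is derivable in HLA. There are at most $m$ conflicts and at most $13g\le n$ distinct premisses.

Only premisses of the second kind can ever be refuted. When all the conflicts have been removed, the vertices $v\ne v_0$ for which $Z_v=1$ is shown therefore meet every member of $\mathcal D_h$. There are more than $h$ such vertices, and each requires a different exposed individual. By Lemma 4, a procedure that succeeds with probability at least $1/2$ makes $\Omega(gh)$ tests in expectation on this random input, and hence on some fixed input. ∎

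### 3.3. All Conflicts

For this bound, many individuals must each require a separate search. The difficulty is that patterns found on some individuals may jointly remove the conflicts caused by another. This is prevented by giving each individual a random label consisting of $O(\log p)$ known properties.

**Theorem 4:** Fix $k\ge3$ and $f$. Making the records $k$-consistent needs $\Omega(p^{k+1}/\log p)$ tests. The same holds if only the conflicts of width at most $k$ that are derivable in HLA have to be absent at the end.

**Proof:** The two goals coincide by Lemma 1. Let $g$ be the largest even number not exceeding $p/(k+5)$. Use the predicates of section 3.1, together with predicates $A^i_j$ and $H_j$ for $1\le i\le k$ and $j\in[g]=\{1,\dots,g\}$. Any remaining predicates are known to be false of everything. The reference individuals have a fixed solution of the parity conditions, and all $A^i_j$ and $H_j$ are false of them.

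Put $t=\lceil2\log g\rceil$, and fix a set $C\subseteq[g]^2$ of size $\lfloor g^2/(4t)\rfloor$. For each $b\in C$ independently, form a *label* $T_b\subseteq[g]$ from $t$ independent uniform draws.

There is one individual $(a,b)$ for each $a\in[g]^{k-2}$ and $b\in C$. Regarding $(a,b)$ as a $k$-tuple, its values are as follows.

1. $A^i_j$ is true iff the $i$-th coordinate is $j$. These values are known.
2. $H_j$ is true iff $j\in T_b$. These values are known.
3. The individual is hidden in the whole vertex set, independently of everything else. These values are unknown. Write $s(a,b)$ for its location.

Let $\pi_a$ be the pattern making $A^1_{a_1},\dots,A^{k-2}_{a_{k-2}}$ true, and let $\pi'_b$ be the pattern making $A^{k-1}_{b_1}$ and $A^k_{b_2}$ true. Call $(a,b)$ *distinctive* if, for every vertex $v$,
$$T_b\not\subseteq\bigcup\{T_{b'}:b'\in C,\ b'\ne b,\ s(a,b')=v\}. \tag{5}$$

*Most individuals are distinctive.* Fix $a$, $b$ and $v$. The number of indices $b'$ in (5) is binomial, with mean at most $g/(4t)$. By Chernoff's bound it exceeds $g/(2t)$ with probability at most $e^{-g/(12t)}$. Otherwise the union has at most $g/2$ elements. Since $T_b$ is independent of the union, it then lies inside the union with probability at most $2^{-t}\le g^{-2}$.

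Summing over $v$, an individual fails to be distinctive with probability at most $1/g+ge^{-g/(12t)}$. This is less than $1/4$ for large $g$.

*If the records are $k$-consistent, every distinctive individual is exposed.* Let $(a,b)$ be distinctive. The pattern $\pi_a\cup\pi'_b$ is shown, so by Lemma 2 it lies in an admissible assignment $x$.

Every pattern of $x$ occurs in the type of some individual. As $k\ge3$, it follows that $x$ satisfies the parity conditions, and so makes some $Z_v$ true. It also follows that $x$ makes $H_j$ true for every $j\in T_b$, because no type contains $\pi'_b\cup\{H_j=0\}$.

For this $v$, use (5) to choose $j\in T_b$ outside the union. The pattern
$$\pi_a\cup\{Z_v=1,\ H_j=1\}$$
has size $k$ and lies in $x$, so it is shown. An individual showing it has the form $(a,b')$, with $s(a,b')=v$ and $j\in T_{b'}$. The choice of $j$ forces $b'=b$. Thus $Z_v$ has been tested on $(a,b)$ and found true.

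*Counting.* If a procedure succeeds with probability at least $1/2$, each $(a,b)$ is exposed with probability at least $1/4$. By Lemma 4 the expected number of tests is at least
$$\frac{\eta g}{36}\cdot\frac14\,g^{k-2}\left\lfloor\frac{g^2}{4t}\right\rfloor=\Omega\!\left(\frac{p^{k+1}}{\log p}\right).$$
By averaging, this holds on some fixed input. ∎

## 4. Known Facts and Told Sentences

In a $k$-consistent state, no refuted equation of width at most $k$ follows from the hypotheses. The hypotheses might still jointly contradict a long record. Say that they *agree with the facts* if every record extends to an assignment satisfying all hypothesised equations of width at most $k$. By Lemma 2, this says that every individual is settled, and it implies $k$-consistency.

**Theorem 5:** Fix $k\ge3$ and $f$. With $r$ known individuals, agreement with the facts can be reached deterministically with $O(p^{k+1}\log\log(rp)/\log p)$ tests. With no bound on $r$, it can be reached deterministically with $O(p^{k+1})$ tests, and it needs $\Omega(p^{k+1})$ tests.

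**Proof:** For the first bound, apply Lemma 3 to all known individuals. For the second, repeatedly complete the record of an unsettled individual. Each completion shows a new pattern, so at most $Np$ tests are made.

For the lower bound, take $g$ as in Theorem 4 and put $h=\lfloor g/7\rfloor$. Use the predicates of section 3.1 and the predicates $A^i_j$ for $i\le k-1$. Treat the reference individuals and the remaining predicates as in Theorem 4.

For each $a\in[g]^{k-1}$ and $D\in\mathcal D_h$, take an individual $(a,D)$ hidden in $D$. Its record says that $A^i_j$ is true iff $a_i=j$, and that $Z_v$ is false for $v\notin D$.

Suppose that $(a,D)$ is settled. An admissible extension of its record satisfies the parity conditions, and so makes $Z_v$ true for some $v\in D$. Hence the pattern
$$\{A^1_{a_1}=1,\dots,A^{k-1}_{a_{k-1}}=1,\ Z_v=1\}$$
is shown. If all individuals are settled, then for each $a$ the vertices $v$ for which this pattern is shown meet every member of $\mathcal D_h$. So more than $h$ individuals with first component $a$ are exposed. By Lemma 4 the expected number of tests is $\Omega(g\cdot hg^{k-1})=\Omega(p^{k+1})$. ∎

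By Theorems 2 and 5, agreement with the facts is asymptotically more expensive, in the worst case, than $k$-consistency.

The upper bounds also hold when the system has been told true equations of any width. Let $K$ be the set of assignments satisfying them, and restrict the assignments in the definition of "settles", and throughout Lemma 3, to $K$. The proof uses only that the type of each individual is among the permitted extensions of its record, and this remains so. The admissible assignments obtained then lie in $K$. Thus Theorem 2 holds with the told equations allowed as extra premisses, and in Theorem 5 the extensions can be required to satisfy them. This argument does not cover existential sentences, which cause the difficulty identified in section 4 of [Delgrande 87a].

## 5. Comparison with Earlier Procedures

Applied separately to $m$ derivations of length $\ell$ on $n$ premisses, a repair procedure linear in the length gives the bound $O(\ell\min(m,n))$. When $m$ and $\ell$ are both of order $n$, this is $O(n^2)$, whereas Theorem 1 gives the optimal $O(n\log n)$. The procedure of Theorem 1 also works on each conflict at most once, so it never makes more checks than the total length of the lists of premisses.

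For complete restoration, the direct method is to choose one individual for each shown pattern and learn everything about it. This gives the bound $O(p^{k+1})$. Theorem 2 improves it by a factor of order $\log p/\log\log p$, and Theorem 4 shows that at most a factor of order $\log p$ can be saved. The saving is in tests only, since the procedure of Lemma 3, as described, takes exponential time.

Finally, Delgrande's figure of $p(p-1)$ has the right order for equations in two predicates. The upper bound below uses the standard passage from local to global consistency for binary Boolean constraints [Dechter 92].

**Proposition:** Given the reference individuals, $2$-consistency can be reached with $2p^2$ tests, and in some domains it cannot be reached with fewer than $p(p-1)$.

**Proof:** For $k=2$ there are $2p^2$ patterns. As long as some test would show a new pattern whatever its answer, make it. This takes at most $2p^2$ tests.

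Afterwards, let $y$ be a partial assignment all of whose patterns are shown, and let $P$ be a further predicate. Suppose that neither value of $P$ preserves this property. Then there are $\sigma_0,\sigma_1\subseteq y$, each of size at most 1, such that $\sigma_0\cup\{P=0\}$ and $\sigma_1\cup\{P=1\}$ are both unshown. Some record contains $\sigma_0\cup\sigma_1$. In that record $P$ is unknown, and testing it would show a new pattern whatever the answer, which is a contradiction. So every shown pattern extends, one predicate at a time, to an admissible assignment, and Lemma 2 applies.

For the lower bound, let $P_i$ be true only of $a_i$, for $1\le i\le p$, and let this be all that is known of $a_i$. Let every predicate be false of the reference individuals. An admissible assignment containing $P_i=1$ contains, for each $j\ne i$, a pattern on $P_i$ and $P_j$ that only $a_i$ can show. So all $p(p-1)$ unknown values must be tested. ∎

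The cost therefore rises from order $p^2$ at width 2 to $p^4/(\log p)^{1+o(1)}$ at width 3.

## 6. Conclusion

For Boolean equations of bounded width, the cost of restoring consistency can be bounded without reference to the lengths of derivations. A given list of conflicts can be removed with a number of tests per premiss that is logarithmic in the length of the list. A single run of a second procedure secures the alternatives of Delgrande's theorem for all classical consequences of that width at once. For fixed width $k\ge3$ and a fixed evidence threshold, the optimal worst-case cost of $k$-consistency is $p^{k+1}/(\log p)^{1+o(1)}$, and that of agreement with all known facts is $\Theta(p^{k+1})$.

Three matters remain open. One is the factor of $\log\log p$ between Theorems 2 and 4. Another is whether the bound of Theorem 2 can be attained in polynomial time. The last is the cost of consistency when converse, composition and image are admitted.
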